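# Production Function Estimation without Invertibility: Nonlinear Laws of Motion and the Value of Additional Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** If invertibility fails and productivity evolves nonlinearly, the proxy variable moment condition is generally invalid. Doraszelski and Li (2025a) characterize when it survives and bound its violation by a multiple of the variance of the first-step prediction error. We show that adding linear lags removes the violation faster than exponentially, however large the prediction error is. With Gaussian innovations and any law of motion with Lipschitz constant $\rho<1$, $J$ lags leave a violation of order $\rho^{J(J-1)/2}$. Under a relevance condition, the identified set from $T+1$ periods has diameter at most $\rho^{(1+o(1))T^2/4}$, and the constant $1/4$ is sharp. If instruments stay relevant, the threshold for root-$N$ estimation from $N$ firms is $\sqrt{2\ln N/\ln(1/\rho)}$ periods. A GMM estimator without a first step attains it.

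## 1 Introduction

Measures of productivity and markups inherit any error in the production function behind them. That function is usually estimated with the procedure of Olley and Pakes (1996), Levinsohn and Petrin (2003), and Ackerberg, Caves and Frazer (2015) (henceforth OP, LP, and ACF). The procedure presumes that observables reveal productivity. Unobserved demand shocks, input prices, and rivals all undermine this invertibility assumption.

Doraszelski and Li (2025a) (henceforth DL) reject invertibility in two datasets. Their main theorem gives a necessary and sufficient condition for the OP/LP/ACF moment condition to hold at the true production function nonetheless. With a suitable first step, the condition is met if the law of motion for productivity is linear. For a nonlinear law of motion, it restricts the distribution of the unobserved prediction error. If it fails, DL bound the violation by the curvature of the law of motion times the variance of the prediction error. This bound does not improve with more firms or periods unless the observables come close to restoring invertibility.

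This paper shows that neither the condition nor approximate invertibility is needed. We make four contributions.

First, we add linear lags to the moment condition and extend DL's theorem to the augmented condition. Its violation is bounded by a product of canonical correlations of the productivity process, with one more factor for each lag. The bound does not involve the prediction error, and it holds for any form of demand or competition.

Second, we bound this product in terms of primitives. Among all processes with Gaussian innovations and a law of motion with a given Lipschitz constant, the $AR(1)$ process maximizes it.

Third, we move from validity to identification. Under a relevance condition, we bound the identified set and the finite-sample risk of a GMM estimator.

Fourth, we prove a matching lower bound. No finite panel guarantees point identification, and no procedure improves the leading term in the exponent of our rate.

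Section 2 describes the model. Section 3 studies the augmented moment condition, Section 4 identification and estimation, and Section 5 the lower bound. Section 6 concludes.

## 2 Setup and OP/LP/ACF procedure

We adopt DL's setup and suppress the firm index. In periods $t=0,\ldots,T$, log output and productivity are
$$q_t=f(k_t,v_t)+\omega_t+\varepsilon_t,\qquad \omega_t=g(\omega_{t-1})+\xi_t,$$
where $g(\omega_{t-1})=E[\omega_t|\omega_{t-1}]$. Capital $k_t$ is set one period ahead, $v_t$ is a variable input, and $\varepsilon_t$ is a disturbance. The observables are $x_t=(k_t,v_t,\ldots)$ and the instruments are $z_t=(k_t,k_{t-1},v_{t-1},\ldots)$. A superscript $0$ marks true values. All variables have finite second moments.

**Assumption 1.** (i) Productivity is stationary with nondegenerate distribution $\pi$. The firm's information set $I_t$ grows with $t$ and contains $\omega_t$ and $z_{t+1}$. The distribution of $\omega_{t+1}$ given $I_t$ depends only on $\omega_t$. (ii) $E[\varepsilon_t|x_t]=0$ and $z_t\subseteq z_{t+1}\subseteq x_t$.

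Part (i) is ACF's Markov assumption together with stationarity. DL also take productivity to be first-order Markov, although their proofs use only conditional means. Part (ii) is DL's assumption on the disturbance and their recommended choice of observables, with past instruments retained. As in DL, the disturbance may be heteroskedastic, serially correlated, and dependent on productivity.

**OP/LP/ACF procedure.** Write $y_t(f)=q_t-f(k_t,v_t)$ and $\hat\omega_t(f)=E[q_t|x_t]-f(k_t,v_t)$. Step 1 estimates $E[q_t|x_t]$ and step 2 uses
$$E[y_t(f)-\tilde g(\hat\omega_{t-1}(f))\mid z_t]=0.\tag{1}$$
At $f^0$ we have $\hat\omega_t=E[\omega_t|x_t]$. The prediction error is $\zeta_t=\omega_t-\hat\omega_t$, and invertibility means $\zeta_t=0$. By Theorem 1 in DL, moment condition (1) holds at $(f^0,\tilde g)$ exactly when
$$E[g^0(\omega_{t-1})-\tilde g(\hat\omega_{t-1})\mid z_t]=0.\tag{2}$$
By their Theorem 3, the $L^1$ norm of the left-hand side can be made no larger than $\sup|g^{0\prime\prime}|\,\mathrm{Var}(\zeta_{t-1})$.

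**Transition operator.** Let $P\varphi(\omega)=E[\varphi(\omega_t)|\omega_{t-1}=\omega]$, acting on the mean-zero functions in $L^2(\pi)$, and let $\iota(\omega)=\omega-E[\omega_t]$. The singular values $1\ge s_1\ge s_2\ge\cdots$ of $P$, defined by the min-max principle, are the canonical correlations between $\omega_{t-1}$ and $\omega_t$.

Write $\mathrm{vol}$ for the square root of the Gram determinant. The product $s_1\cdots s_n$ is the norm of the exterior power $\Lambda^nP$ and the best constant in
$$\mathrm{vol}(P\varphi_1,\ldots,P\varphi_n)\le s_1\cdots s_n\,\mathrm{vol}(\varphi_1,\ldots,\varphi_n).\tag{3}$$
Finally, let $\nu$ be the $L^2(\pi)$ distance from $g^0$ to the affine functions.

## 3 Failure of invertibility and validity of augmented moment condition

For $1\le J\le t$, we add linear lags to moment condition (1) and date the instruments accordingly:
$$E\Big[y_t(f)-\tilde g(\hat\omega_{t-1}(f))+\sum_{j=2}^Ja_jy_{t-j}(f)\ \Big|\ z_{t-J+1}\Big]=0.\tag{4}$$

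**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) At $f^0$, the left-hand side of (4) equals*
$$V_J=E\Big[g^0(\omega_{t-1})-\tilde g(\hat\omega_{t-1})+\sum_{j=2}^Ja_j\omega_{t-j}\ \Big|\ z_{t-J+1}\Big].$$
*Hence (4) holds for the true production function if and only if $V_J=0$.*

*(ii) There are coefficients $a_1,\ldots,a_J$ and an affine $\tilde g$ with slope $-a_1$, depending only on the productivity process, such that*
$$\big(E[V_J^2]\big)^{1/2}\le\nu\,s_1\cdots s_{J-1}.\tag{5}$$
*Moreover, all roots of $p(\lambda)=\lambda^J+a_1\lambda^{J-1}+\cdots+a_J$ have modulus at most $s_1$.*

*Proof.* The instruments $z_{t-J+1}$ belong to $I_{t-J}$ and to each of $x_{t-J},\ldots,x_t$. Therefore $\xi_t$ and $\varepsilon_{t-J},\ldots,\varepsilon_t$ have conditional mean zero, which proves (i).

For the same reason, $\zeta_{t-1}$ has conditional mean zero. Take $\tilde g(\omega)=p(1)E[\omega_t]-a_1\omega$. Conditioning first on $I_{t-J}$ gives
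$$V_J=E\big[(p(P)\iota)(\omega_{t-J})\mid z_{t-J+1}\big].$$
It thus suffices to bound $\|p(P)\iota\|$.

Let $\alpha=\langle\iota,P\iota\rangle/\|\iota\|^2$ and $\phi=(P-\alpha)\iota$. Then $|\alpha|\le s_1$ and $\|\phi\|=\nu$. We set $p(\lambda)=(\lambda-\alpha)\tilde p(\lambda)$ with $\tilde p$ monic of degree $n=J-1$. If $n=0$ or $\phi=0$, take $\tilde p(\lambda)=\lambda^n$.

Suppose next that $\phi,\ldots,P^{n-1}\phi$ are linearly independent, with span $\mathcal K$. Choose $\tilde p$ so that $\tilde p(P)\phi\perp\mathcal K$. Then
$$\|\tilde p(P)\phi\|\,\mathrm{vol}(\phi,\ldots,P^{n-1}\phi)=\mathrm{vol}(\phi,\ldots,P^n\phi)\le\nu\,\mathrm{vol}(P\phi,\ldots,P^n\phi),$$
and (3) yields (5). If $\lambda_0$ is a root of $\tilde p$, then $\tilde p(P)\phi=(P-\lambda_0)\psi$ for a nonzero $\psi$ in the complexification of $\mathcal K$. This vector is orthogonal to $\psi$, so $|\lambda_0|\le s_1$.

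If the vectors are dependent, apply this construction to the largest $n'<n$ for which $\phi,\ldots,P^{n'-1}\phi$ are independent. The residual is then zero, and we multiply the polynomial by $\lambda^{n-n'}$. ∎

For $J=1$, part (i) is DL's Theorem 1. For any $J$, setting $a_2=\cdots=a_J=0$ shows that (4) is valid whenever (2) holds and that DL's bound carries over.

The gain is part (ii), which holds for any prediction error and requires no derivatives of $g^0$. The location of the roots implies $p(1)>0$ if $s_1<1$, so the lags do not difference out permanent variation in inputs.

**Example 1** (linear law of motion). Here $\nu=0$, and (4) is exact with $J=1$, as in DL.

**Example 2** (finite rank). Suppose $P$ has rank $r$, as with a finite mixture whose weights depend on $\omega_{t-1}$. Then (4) is exact with $J=r+2$.

**Example 3** (square-integrable dependence). Suppose $(\omega_{t-1},\omega_t)$ has a square-integrable density with respect to $\pi\otimes\pi$. Then $\chi^2=\sum_js_j^2<\infty$, and $s_1\cdots s_n\le(\chi^2/n)^{n/2}$ by the inequality of arithmetic and geometric means. More generally, the bound (5) decays faster than exponentially whenever $P$ is compact.

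Our next theorem evaluates the bound from primitives.

**Theorem 2.** *Let $\omega_t=G(\omega_{t-1},Y_t)+\sigma Z_t$ be stationary, where $\sigma>0$ and $Y_t,Z_t$ are standard normal, independent of each other and of the past. Suppose*
$$|G(\omega,y)-G(\omega',y')|\le r|\omega-\omega'|+b|y-y'|,\qquad 0<r<1.$$
*Define $\rho\in(0,1)$ by $\rho^2=(b^2+r^2\sigma^2)/(b^2+\sigma^2)$. Then*
$$s_1\cdots s_n\le\rho^{n(n+1)/2}\quad\text{for all }n.$$
*In particular, this holds if innovations are i.i.d. Gaussian and $g^0$ is $\rho$-Lipschitz. The Gaussian $AR(1)$ process attains equality.*

Appendix A contains the proof. The case $b=0$ includes the nonlinear process in DL's Monte Carlo exercise, while $b>0$ allows for skewed and heteroskedastic innovations. Together, Theorems 1 and 2 bound the violation by
$$\nu\,\rho^{J(J-1)/2}.$$
For $\rho=0.7$ and $J=6$, this is less than $0.005\,\nu$.

**Related literature.** With an affine $\tilde g$, condition (4) is a higher-order version of the quasi-difference in Blundell and Bond (2000). They assume a linear law of motion, whereas we use linear lags to handle a nonlinear one.

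Exact results for short panels rely on further structure. Hu, Huang and Sasaki (2020) and Brand (2020) use conditionally independent measurements of productivity or restrictions on higher moments of the errors. Utamaru (2026) drops the Markov assumption but requires conditionally independent shocks to several input demands. Chow, Kasahara and Sugita (2026) model monopolistic competition with a scalar demand shock. Doraszelski and Li (2025b) let productivity and demand evolve jointly and identify the elasticity of the variable input. They need a complete instrument that is unrelated to productivity given controls. We impose none of these restrictions and use more periods instead.

Our strategy resembles the use of approximate moment conditions in fixed effects models by Dhaene and Weidner (2023) and Beyhum, Dhaene, Pakel and Weidner (2026). The volume argument for (5) comes from the theory of superlinear convergence of Krylov methods (Nevanlinna 1993, Moret 1997).

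The proof of Theorem 2 combines the contraction principle of Milman (2018) with a trace formula for volumes in the manner of Constantin and Foias (1985). Klartag and Ordentlich (2024) study the first singular value along the heat flow.

## 4 Identification and estimation

A nearly valid moment condition is useful only if it rejects false production functions. Let $f=f(\cdot\,;\theta)$ with $\theta\in\Theta$, and let $h=h(z_1)$ be a vector of functions of the initial instruments. Define
$$m_t(\theta)=\mathrm{Cov}\big(h,\,q_t-f(k_t,v_t;\theta)\big),\qquad D_t(\theta)=m_t(\theta^0)-m_t(\theta).$$
For sequences, write $(a*m)_n=\sum_{j=0}^na_jm_{n-j}$ and $a(w)=\sum_na_nw^n$. Terms with a negative index are zero.

**Assumption 2.** For a known nonincreasing sequence $\bar s_j\ge0$ with $0<\bar s_1<1$ and $S=\sum_j\bar s_j<\infty$, we have $s_1\cdots s_n\le\bar s_1\cdots\bar s_n$ for all $n$. Moreover, $E\|h\|^2\,\mathrm{Var}(\omega_t)\le M^2$.

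Define $e_n$ by $e(w)=\prod_j(1+\bar s_jw)$, and let $\beta=e*e$. Then $e_n\le S^n/n!$ and $\beta_n\le(2S)^n/n!$. In the setting of Theorem 2 we may take $\bar s_j=\rho^j$. Euler's identity then gives $e_n=\rho^{n(n+1)/2}/\prod_{j=1}^n(1-\rho^j)$, so
$$\beta_n\le C\rho^{n^2/4}\sum_j\rho^{(j-n/2)^2}\le C'\rho^{n^2/4}.\tag{6}$$

The coefficients in Theorem 1 change with $J$. For estimation we want one sequence that works at all lag lengths, and the Fredholm determinant supplies it.

**Lemma 1.** *Let $a^0(w)=\det(I-wP)$. Under Assumption 2, for all $n$,*
$$|a_n^0|\le e_n,\qquad\Big\|\sum_{j=0}^na_j^0P^{n-j}\Big\|\le e_n.$$

Assumption 1 gives $m_t(\theta^0)=E[h\,(P^t\iota)(\omega_0)]$. Hence
$$\|(a^0*m(\theta^0))_n\|\le Me_n,\qquad n=0,\ldots,T.\tag{7}$$

**Relevance.** The researcher chooses a compact set $U\subset\mathbb C$ and a number $c_0>0$. Let $\mathcal A$ be the set of real sequences with $a_0=1$, $|a_n|\le e_n$, and $|a(w)|\ge c_0$ on $U$. The last restriction keeps the lags from filtering out the variation in inputs.

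**Assumption 3.** $a^0\in\mathcal A$, and there are $c>0$, $\kappa\in(0,1]$, and an integer $L\ge0$ such that
$$\max_{T-L\le n\le T}\|(a*a^0*D(\theta))_n\|\ge c\,\kappa^T\|\theta-\theta^0\|\quad\text{for all }a\in\mathcal A,\ \theta\in\Theta.$$

Instruments may therefore weaken exponentially fast. The following examples give sufficient conditions under which $c$ and $L$ do not depend on $T$.

**Example 4** (persistent inputs). Suppose that for some $\kappa\in(\bar s_1,1]$ and $c_1>0$, and for all $\theta$ and $t\le T$,
$$\|D_T(\theta)\|\ge c_1\kappa^T\|\theta-\theta^0\|,\qquad\|D_T(\theta)\|\ge c_1\kappa^{T-t}\|D_t(\theta)\|.$$
Then Assumption 3 holds with a set $\mathcal A$ that contains the determinant of every process satisfying Assumption 2. For $\kappa=1$, a standard rank condition and uniform Lipschitz continuity of $D_t$ suffice. This case corresponds to permanent differences in demand or input prices, as in DL's simulations.

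**Example 5** (shocks of arbitrary persistence). Let $f$ be Cobb–Douglas with elasticities $\theta\in\mathbb R^2$. Let $(k_t,v_t)^\top=\varphi(\omega_t,\omega_{t-1})+\delta_t$, where $\varphi$ is square integrable and $\delta_t$ collects the effects of demand and input prices. Suppose $\mathrm{Cov}(h,\delta_t)=\Gamma K^t$ for $t\ge1$, as with vector autoregressive shocks, where $\Gamma$ has rank two and $K$ is invertible.

Suppose also that $U$ contains the reciprocals of the eigenvalues of $K$, but none of those of $P$, and that $c_0\le\min_U|a^0|$. Then Assumption 3 holds for all large $T$. The shocks may be less persistent than productivity. The set $U$ records which roots belong to the inputs; such a labeling is needed even in linear models (Ackerberg, Frazer, Kim, Luo and Su 2020).

Some relevance condition is unavoidable. If $v_t$ and $\omega_t$ are independent Gaussian $AR(1)$ processes with the same coefficient, then $\omega_t$ plus a multiple of $v_t$ is another such process. No number of periods then identifies the elasticity of $v_t$.

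**Estimator.** Let $\hat m_t(\theta)$ be the sample covariance across $N$ i.i.d. firms. We choose $(\hat\theta,\hat a)\in\Theta\times\mathcal A$ to minimize
$$Q(\theta,a)=\sum_{n=0}^T\frac{\|(a*\hat m(\theta))_n\|^2}{d_n^2},\qquad d_n=(T-n+1)(e_n+N^{-1/2}).$$
For $n\ge1$, term $n$ is an unconditional version of (4) with $J=t=n$. Its weight reflects its possible violation and its sampling noise. No first step and no specification of $g$ are required.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $B_T=\max_{T-L\le n\le T}\beta_n$.*

*(i) Consider any data generating process that satisfies Assumptions 1 and 2, has its determinant in $\mathcal A$, and produces the same distribution of the data. Its parameter $\tilde\theta\in\Theta$ satisfies*
$$\|\tilde\theta-\theta^0\|\le2Mc^{-1}\kappa^{-T}B_T.$$

*(ii) Suppose also that $\Theta$ is compact, $f$ is continuous in $\theta$, and $E\sup_\theta\|\hat m_t(\theta)-m_t(\theta)\|^2\le M^2/N$ for each $t$. Then*
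$$\big(E\|\hat\theta-\theta^0\|^2\big)^{1/2}\le C\kappa^{-T}\big(N^{-1/2}+(T+1)B_T\big),$$
*where $C$ depends only on $M$, $S$, $c$, and $L$.*

Appendix B proves Lemma 1, Theorem 3, and the claims in the examples.

In the setting of Theorem 2, equation (6) shows that the identified set has diameter at most $\rho^{T^2/4-O(T)}$. Let
$$T_N=\sqrt{2\ln N/\ln(1/\rho)}.$$
For any $\epsilon>0$, taking $T=\lceil(1+\epsilon)T_N\rceil$ gives an error of order $N^{-1/2}$ if $\kappa=1$, and $N^{-1/2+o(1)}$ for any $\kappa>0$. Without Gaussian innovations, the factorial bound on $\beta_n$ delivers the same errors with $T=\lceil\ln N/\ln\ln N\rceil$.

Distant instruments alone do not achieve this. Solving $\hat m_T(\theta)=0$ can leave a bias of order $(\rho/\kappa)^T$. That approach needs of order $\ln N$ periods if $\kappa=1$ and fails if $\kappa\le\rho$.

## 5 Limits to identification

We now show that the rate is sharp, even in a simple model. Fix $\rho\in(0,1)$. Let $\mathcal M$ consist of the data generating processes that satisfy Assumption 1 and have:

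- production function $f=\theta k+v/2$ with $\theta\in[0,1]$;
- i.i.d. Gaussian innovations and a $\rho$-Lipschitz law of motion;
- $|k_t|\le1$, $\mathrm{Cov}(k_1,k_T)\ge1/2$, and $\mathrm{Var}(\omega_t),\mathrm{Var}(\varepsilon_t)\le4$.

**Theorem 4.** *There is a constant $C$, depending only on $\rho$, such that the following hold for all $T\ge2$ and $N\ge1$.*

*(i) Two members of $\mathcal M$ generate the same distribution of the data in periods $0,\ldots,T$, and their values of $\theta$ differ by at least $T^{-CT}\rho^{T^2/4}$.*

*(ii) With the infimum taken over all estimators,*
$$C^{-1}\big(N^{-1/2}+T^{-CT}\rho^{T^2/4}\big)\le\inf_{\hat\theta}\sup_{\mathcal M}\big(E|\hat\theta-\theta^0|^2\big)^{1/2}\le C\big(N^{-1/2}+C^T\rho^{T^2/4}\big).$$

The proof is given in Appendix C. Root-$N$ estimation, uniformly over $\mathcal M$, is thus possible if $T\ge(1+\epsilon)T_N$ and impossible if $T\le(1-\epsilon)T_N$.

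The exponent is $T^2/4$, rather than the $T^2/2$ suggested by Section 3, because the law of motion is unknown. Separating two production functions requires filtering out two productivity processes at once.

The disturbances in part (i) have mean zero given the entire paths of inputs and productivity. They are serially correlated, as DL permit. The lower bound does not cover models that exclude serial correlation or impose first-order conditions on input choices.

## 6 Concluding remarks

Additional periods can take the place of invertibility. Linear lags remove the violation caused by a nonlinear law of motion faster than exponentially, with no restriction on the prediction error. With Gaussian innovations, we have determined to leading order how many periods root-$N$ estimation requires.

Our results require stationary productivity and relevant instruments, and they concern the production function rather than the law of motion. We leave open the limit distribution of the estimator and the factor $T^{O(T)}$ between the bounds in Theorem 4.

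# Appendix

## A Failure of invertibility and validity of augmented moment condition

*Proof of Theorem 2.* Let $\gamma$ be the standard normal distribution, $\Phi$ its distribution function, and $H_j$ its orthonormal Hermite polynomials. Put $\ell^2=(b^2+\sigma^2)/(1-r^2)$, so that
$$r^2\ell^2+b^2=\ell^2-\sigma^2=\rho^2\ell^2.$$
For an independent Brownian motion $B$ and $u\in[0,\sigma^2]$, define $W_u=G(\omega_{t-1},Y_t)+B_u$ and $\ell_u^2=\rho^2\ell^2+u$. Then $W_{\sigma^2}\sim\pi$.

**Step 1: Lipschitz representation.** We show that $W_u$ is distributed as $\Psi_u(Z)$, where $Z\sim\gamma$ and $\Psi_u$ is $\ell_u$-Lipschitz.

Start the recursion from a constant $m$ periods earlier. By induction and the Cauchy–Schwarz inequality, productivity is an $\ell$-Lipschitz function of a standard Gaussian vector. The corresponding version of $W_u$ is an $\ell_u$-Lipschitz function of such a vector.

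The Gaussian isoperimetric inequality (Borell 1975) says that the $d$-neighborhood of a set of measure at least $\Phi(x)$ has measure at least $\Phi(x+d)$. The distribution function $F$ of this version therefore satisfies $F(w+\ell_ud)\ge\Phi(x+d)$ whenever $F(w)\ge\Phi(x)$. Hence $F^{-1}\circ\Phi$ is $\ell_u$-Lipschitz.

Since $r<1$, these versions converge in distribution to $W_u$ as $m\to\infty$. Their quantile functions are monotone and converge on a dense set, so the limit inherits the Lipschitz bound.

**Step 2: Derivative bound.** Let $\chi_1,\ldots,\chi_n$ be smooth and Lipschitz, with the $\chi_k(W_u)$ orthonormal and of mean zero. By Step 1 and the Hermite expansion,
$$\ell_u^2\sum_kE[\chi_k'(W_u)^2]\ge\sum_k\|(\chi_k\circ\Psi_u)'\|_{L^2(\gamma)}^2=\sum_{j\ge1}j\sum_k\langle\chi_k\circ\Psi_u,H_j\rangle^2\ge\frac{n(n+1)}2.$$
The last inequality holds because the inner sums lie in $[0,1]$ and add up to $n$.

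**Step 3: Volumes.** Let $\varphi=(\varphi_1,\ldots,\varphi_n)^\top$ be smooth, constant outside a compact set, and of mean zero under $\pi$. Such functions are dense. Define
$$\psi_u(w)=E[\varphi(w+B_{\sigma^2}-B_u)],\qquad\Sigma_u=E[\psi_u(W_u)\psi_u(W_u)^\top].$$
Then $\Sigma_{\sigma^2}$ is the Gram matrix of $\varphi$. Since $P\varphi(\omega_{t-1})=E[\psi_0(W_0)|\omega_{t-1}]$, the Gram matrix of $P\varphi$ is at most $\Sigma_0$. We may assume $\det\Sigma_0>0$, as otherwise $\mathrm{vol}(P\varphi)=0$.

By Itô's formula, $\psi_u(W_u)$ is a mean-zero martingale and $\dot\Sigma_u=E[\psi_u'(W_u)\psi_u'(W_u)^\top]$. In particular, $\Sigma_u$ stays positive definite. Applying Step 2 to the components of $\Sigma_u^{-1/2}\psi_u$ gives
$$\frac{d}{du}\ln\det\Sigma_u=\mathrm{tr}(\Sigma_u^{-1}\dot\Sigma_u)\ge\frac{n(n+1)}{2(\rho^2\ell^2+u)}.$$
Integration yields $\det\Sigma_0\le\rho^{n(n+1)}\det\Sigma_{\sigma^2}$. The claim follows because $s_1\cdots s_n$ is the best constant in (3). For the Gaussian $AR(1)$ process, Mehler's formula gives $s_j=\rho^j$. ∎

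## B Identification and estimation

*Proof of Lemma 1.* We use the following facts about trace class operators (Simon 2005, chapters 1 and 3). The trace norm of $\Lambda^nP$ is the $n$th elementary symmetric function of the $s_j$. Moreover,
$$\det(I-wP)=\sum_n(-w)^n\,\mathrm{tr}\,\Lambda^nP=\prod_j(1-w\lambda_j),$$
where the eigenvalues $\lambda_j$ satisfy $\sum_j|\lambda_j|\le\sum_js_j$.

An elementary symmetric function is symmetric, increasing, and convex in the logarithms of its arguments. It therefore preserves the weak majorization of logarithms in Assumption 2 (Marshall, Olkin and Arnold 2011, chapter 3). Applying this to finite truncations shows that $\sum_js_j\le S$ and that $\Lambda^nP$ has trace norm at most $e_n$. This proves $|a_n^0|\le e_n$.

Let $C_\phi$ denote exterior multiplication by $\phi$. It satisfies
$$\|C_\phi\|\le\|\phi\|,\qquad C_\psi^*C_\phi+C_\phi C_\psi^*=\langle\psi,\phi\rangle I,\qquad(\Lambda^nP)C_\phi=C_{P\phi}\Lambda^{n-1}P.$$
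Put $\tau_n(\phi)=\mathrm{tr}((\Lambda^nP)C_\psi^*C_\phi)$. These identities and cyclicity of the trace give
$$\tau_n(\phi)=\langle\psi,\phi\rangle\,\mathrm{tr}\,\Lambda^nP-\tau_{n-1}(P\phi),\qquad\tau_0(\phi)=\langle\psi,\phi\rangle.$$
Hence $(-1)^n\tau_n(\phi)=\langle\psi,\sum_{j\le n}a_j^0P^{n-j}\phi\rangle$. The second bound follows from $|\tau_n(\phi)|\le e_n\|\psi\|\|\phi\|$. ∎

*Proof of Theorem 3.* Convolution is commutative, so
$$a*a^0*D(\theta)=a*\big(a^0*m(\theta^0)\big)-a^0*\big(a*m(\theta)\big).\tag{8}$$
For (i), take $\theta=\tilde\theta$ and let $a$ be the determinant of the alternative process. Both processes satisfy (7), so term $n$ of (8) has norm at most $2M\beta_n$. Now apply Assumption 3.

For (ii), let $R_t=\sup_\theta\|\hat m_t(\theta)-m_t(\theta)\|$, $\bar e=\sum_ne_n\le\exp(S)$, and $Q_0=Q(\theta^0,a^0)$. By (7) and Minkowski's inequality, $(a^0*\hat m(\theta^0))_n$ has $L^2$ norm at most $\bar eM(e_n+N^{-1/2})$. Therefore $E[Q_0]\le2\bar e^2M^2$.

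Since $Q(\hat\theta,\hat a)\le Q_0$, both $(a^0*\hat m(\theta^0))_n$ and $(\hat a*\hat m(\hat\theta))_n$ have norm at most $d_nQ_0^{1/2}$. Replacing $m$ by $\hat m$ in (8) thus gives
$$\|(\hat a*a^0*D(\hat\theta))_n\|\le2Q_0^{1/2}(e*d)_n+2(\beta*R)_n.$$
The $L^2$ norm of $(\beta*R)_n$ is at most $\bar e^2MN^{-1/2}$. For $T-L\le n\le T$,
$$(e*d)_n\le(T+1)\beta_n+N^{-1/2}\sum_j(L+j+1)e_j.$$
Summing over these values of $n$ and applying Assumption 3 proves (ii). ∎

*Verification of Example 4.* Choose $\varrho\in(\bar s_1,\kappa)$, $U=\{|w|\le1/\varrho\}$, and $c_0=(1-\bar s_1/\varrho)^{S/\bar s_1}$. Concavity of the logarithm gives $|1-w\lambda_j|\ge(1-\bar s_1/\varrho)^{|\lambda_j|/\bar s_1}$ on $U$. Thus $a^0\in\mathcal A$ whenever Assumption 2 holds.

For $a\in\mathcal A$, let $b_j$ be the Taylor coefficients of $1/(a(w)a^0(w))$. Cauchy's estimate gives $|b_j|\le c_0^{-2}\varrho^j$. Put $u=a*a^0*D$. Then $D_T=\sum_jb_ju_{T-j}$ and
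$$\|u_{T-j}\|\le c_1^{-1}\beta(1/\kappa)\,\kappa^{-j}\|D_T\|.$$
Because $\varrho<\kappa$, there is an $L$, independent of $T$, such that the terms with $j>L$ contribute at most $\|D_T\|/2$. Consequently,
$$c_1\kappa^T\|\theta-\theta^0\|\le\|D_T\|\le\frac{2}{c_0^2(1-\varrho)}\max_{T-L\le n\le T}\|u_n\|.\qquad∎$$

*Verification of Example 5.* Write $D_t(\theta)=(\Gamma K^t+F_t)(\theta-\theta^0)$. For $t\ge1$, we have $F_t=E[h\,(P^{t-1}\bar\varphi)(\omega_0)^\top]$, where $\bar\varphi(\omega_0)$ is $E[\varphi(\omega_1,\omega_0)|\omega_0]$ minus its mean. Lemma 1 gives $(a^0*F)_n=O(e_n+e_{n-1})$. Hence, uniformly in $a\in\mathcal A$,
$$(a*a^0*D(\theta))_T=\big[\Gamma\,\Pi_TK^T+O(\beta_T+\beta_{T-1})\big](\theta-\theta^0),\qquad\Pi_T=\sum_{j\le T}(a*a^0)_jK^{-j}.$$
The matrices $\Pi_T$ converge uniformly to $a(K^{-1})a^0(K^{-1})$. This limit is uniformly bounded and its determinant has modulus at least $c_0^4$. Its inverse is therefore uniformly bounded as well.

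Let $\kappa$ be the minimum of one and the smallest singular value of $K$. Since $\beta_T+\beta_{T-1}=o(\kappa^T)$, Assumption 3 holds with $L=0$ for large $T$. ∎

## C Limits to identification

*Proof of Theorem 4.* Positive constants $c,C$ depend only on $\rho$ and may change from line to line. It suffices to prove (i) for large $T$, because discarding periods and enlarging $C$ covers the rest.

Let $n=\lceil T/2\rceil+1$, $\eta=n^{-n}$, and $\psi(\omega)=(\sin\omega+\cos\omega)/\sqrt2$. For $l=1,2$, consider the stationary process with
$$g_l(\omega)=r_l\omega+\eta\psi(\omega),\qquad r_l=\rho^{1+l/(4n)},\qquad\xi_t\sim N(0,1-r_l^2).$$
Denote its associated objects by $P_l$, $\pi_l$, and $\iota_l$. For large $n$, $g_l$ is $\rho$-Lipschitz. The process stays within $\eta/(1-\rho)\le1$ of the unit-variance $AR(1)$ process with the same innovations, so $E[\omega_t^2]\le4$. We drop the index $l$ in Steps 1 and 2.

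**Step 1: Eigenvalues.** Regard $P$ as an operator on $L^2(\gamma)$, and let $P_0$ be its counterpart for $\eta=0$. The operator $P_0$ is self-adjoint with $P_0H_j=r^jH_j$.

Let $\Upsilon_u$ be the density of $N(u,1-r^2)$ with respect to $\gamma$, so that $P\varphi(x)=\langle\Upsilon_{g(x)},\varphi\rangle$. A Gaussian integral gives
$$\|\partial_u\Upsilon_u\|_{L^2(\gamma)}^2\le C(1+u^2)\exp\big(u^2/(1+r^2)\big).$$
Since $r^2/(1+r^2)\le\rho^2/(1+\rho^2)<1/2$, it follows that $\int\|\Upsilon_{g(x)}-\Upsilon_{rx}\|^2d\gamma(x)\le C\eta^2$. Hence $\|P-P_0\|\le C\eta$.

For $1\le j\le n$, the simple eigenvalue $r^j$ lies at distance at least $c\rho^n$ from the rest of the spectrum of $P_0$, and $\eta=o(\rho^n)$. Perturbing a self-adjoint operator keeps its spectrum within the norm of the perturbation. By continuity of the Riesz projection, $P^*$ therefore has exactly one eigenvalue $\lambda_j$ near $r^j$. It is real and satisfies $|\lambda_j-r^j|\le C\eta$.

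A unit eigenvector $\phi_j$ satisfies $\|(P_0-r^j)\phi_j\|\le C\eta$. With a suitable sign, this implies
$$\|\phi_j-H_j\|\le C\eta\rho^{-n}=o(1/\sqrt{n!}).$$
Gaussian integration by parts gives
$$|\langle H_j,\psi\rangle|=\frac{|E\psi^{(j)}(Z)|}{\sqrt{j!}}=\frac{\exp(-1/2)}{\sqrt{2\,j!}}.$$
Thus $|\langle\phi_j,\psi\rangle|\ge c/\sqrt{n!}$.

Because $P1=1$ and $\lambda_j\ne1$, $\phi_j$ is orthogonal to constants. Moreover, $P\iota-r\iota-\eta\psi$ is constant. Hence $(\lambda_j-r)\langle\phi_j,\iota\rangle=\eta\langle\phi_j,\psi\rangle$. As $|\lambda_j-r|\le1$, we obtain
$$|\langle\phi_j,\iota\rangle|\ge n^{-Cn},\qquad1\le j\le n.\tag{9}$$

**Step 2: Change of norm.** We use a Harnack inequality of the type introduced by Wang (1997). Let $\alpha=1+1/n$, and let $m$ be the smallest positive integer with $n\rho^{2m}\le(1-\rho^2)/4$. Then $m\le C\ln n$.

Run the process from $x$ and from $y$ with the same first $m-1$ innovations. Given these, the two values at date $m$ are normal with variance $1-r^2$ and with means at most $\rho^m|x-y|$ apart. The $L^{n+1}$ norm of their likelihood ratio is at most $\exp((x-y)^2/8)$. For any Lipschitz $F$, Hölder's and Jensen's inequalities now give
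$$|P^mF(x)|\le\big(P^m|F|^\alpha(y)\big)^{1/\alpha}\exp\big((x-y)^2/8\big).$$

Chebyshev's inequality gives $\pi([-3,3])>1/2$. By stationarity, some $y\in[-3,3]$ therefore has $P^m|F|^\alpha(y)\le2\int|F|^\alpha d\pi$. Taking the $L^2(\gamma)$ norm in $x$ and applying Hölder's inequality again yields
$$\|P^mF\|_{L^2(\gamma)}^\alpha\le C\int|F|^\alpha d\pi\le C\,\|F\|_{L^1(\pi)}^{1-1/n}\,\|F\|_{L^2(\pi)}^{2/n}.\tag{10}$$

**Step 3: No lag polynomial removes both processes.** We claim that every real polynomial $p$ of degree at most $T+1$ satisfies
$$\tfrac12\sum_{l=1}^2\|p(P_l)\iota_l\|_{L^1(\pi_l)}\ge\Delta\,|p(1)|,\qquad\Delta=n^{-Cn}\rho^{n(n+1)}.\tag{11}$$

Step 1 supplies $2n$ eigenvalues $\lambda_{lj}\in(0,1)$. The exponents $j(1+l/(4n))$ lie in $[j,j+1/2]$ and are at least $1/(4n)$ apart. Hence $\lambda_{lj}$ is at distance at least $c\rho^j/n$ from each of the other eigenvalues. The product of the distances from any one of them to the rest is therefore at least $(c/n)^{2n}\rho^{n(n+1)}$.

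Since $T+1\le2n-1$, we may normalize a nonzero $p$ so that $\max_{l,j}|p(\lambda_{lj})|=1$. Let $A$ be the sum of the absolute values of its coefficients. Lagrange interpolation gives
$$|p(1)|\le A\le n^{Cn}\rho^{-n(n+1)}.$$

Take $(l,j)$ attaining the maximum, and put $F=p(P_l)\iota_l$. By (9) and $m\le C\ln n$,
$$\|P_l^mF\|_{L^2(\gamma)}\ge|\langle\phi_{lj},P_l^mF\rangle|=\lambda_{lj}^m|\langle\phi_{lj},\iota_l\rangle|\ge n^{-Cn}.$$
We also have $\|F\|_{L^2(\pi_l)}^{2/n}\le(2A)^{2/n}\le C^n$. Inequality (10) then gives $\|F\|_{L^1(\pi_l)}\ge n^{-Cn}$, which proves (11). We may take $\Delta\le1/2$, and $\Delta\ge T^{-CT}\rho^{T^2/4}$ after enlarging $C$.

**Step 4: Observational equivalence.** For functions $u_1,u_2$ bounded in absolute value by $1/2$, put
$$b_{lt}=\int u_l\,P_l^{t+1}\iota_l\,d\pi_l.$$
The attainable vectors $(b_{1t}-b_{2t})_{t=0}^T$ form a convex set, which is compact by weak-* compactness. Its support function at $(p_0,\ldots,p_T)$ is the left-hand side of (11) for $p(\lambda)=\sum_tp_t\lambda^{t+1}$. By the separating hyperplane theorem, we can choose $u_1,u_2$ so that
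$$b_{1t}-b_{2t}=\Delta,\qquad t=0,\ldots,T.$$
Subtract from each $u_l$ its mean under $\pi_l$. This leaves $b_{lt}$ unchanged and keeps $|u_l|\le1$.

Let $k$ be uniform on $\{-1,1\}$. Couple it with each stationary path $(\omega_{lt})_{t\ge-1}$ so that the probability of $k=1$ given that path is $(1+u_l(\omega_{l,-1}))/2$. Make the two paths independent given $k$. Then $E[\iota_l(\omega_{lt})|k]=b_{lt}k$.

Set $k_t=k$ for all $t\ge0$, and let the $v_t$ be i.i.d. standard normal and independent of everything else. Take $x_t=z_{t+1}=(k,v_0,\ldots,v_t)$. Define output by either of the following identical expressions:
$$q_t=\tfrac12k+\tfrac12v_t+\iota_1(\omega_{1t})+\big[\iota_2(\omega_{2t})-b_{2t}k\big],$$
$$q_t=\big(\tfrac12+\Delta\big)k+\tfrac12v_t+\iota_2(\omega_{2t})+\big[\iota_1(\omega_{1t})-b_{1t}k\big].$$

In representation $l$, productivity is $\iota_l(\omega_{lt})$ and the disturbance is the term in brackets. The information set consists of $x_t$ and the history of productivity. The Markov property holds because $k$ depends on the path only through its value in period $-1$. The disturbance has mean zero given the paths of inputs and productivity, and its variance is at most $4$. Both representations therefore belong to $\mathcal M$, which proves (i).

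**Step 5: Risk bounds.** By (i), every estimator has worst-case root mean squared error at least $\Delta/2$.

For the term $N^{-1/2}$, keep the same inputs. Let productivity be an independent unit-variance Gaussian $AR(1)$ process with coefficient $\rho$. Let $\varepsilon_t=\varepsilon\sim N(0,1)$ in all periods, independently of the rest. The data depend on $\theta$ only through $\theta k+\varepsilon$. The sample distributions for $\theta=1/2$ and $\theta=1/2+N^{-1/2}/2$ thus have Kullback–Leibler divergence at most $1/8$. Le Cam's two-point argument gives the lower bound $cN^{-1/2}$.

For the upper bound, take $h=k_1$. Theorem 2 gives Assumption 2 with $\bar s_j=\rho^j$, and Example 4 applies with $\kappa=1$ and $c_1=1/2$. The sampling condition in Theorem 3(ii) holds uniformly on $\mathcal M$ because $h$ is bounded, $\hat m_t$ is affine in $\theta$, and the variances are bounded. Theorem 3(ii) and equation (6) complete the proof. ∎

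## References

Ackerberg, D., Caves, K. and Frazer, G. (2015), 'Identification properties of recent production function estimators', *Econometrica* 83, 2411–2451.

Ackerberg, D., Frazer, G., Kim, K., Luo, Y. and Su, Y. (2020), 'Under-identification of structural models based on timing and information set assumptions', Working Paper 679, University of Toronto.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026), 'Approximate operator inversion for average effects in nonlinear panel models', arXiv:2605.05037.

Blundell, R. and Bond, S. (2000), 'GMM estimation with persistent panel data: An application to production functions', *Econometric Reviews* 19, 321–340.

Borell, C. (1975), 'The Brunn–Minkowski inequality in Gauss space', *Inventiones Mathematicae* 30, 207–216.

Brand, J. (2020), 'Estimating productivity and markups under imperfect competition', Working paper.

Chow, C. P., Kasahara, H. and Sugita, Y. (2026), 'Identification and estimation of production function and consumer demand function under monopolistic competition from revenue data', arXiv:2603.01492.

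Constantin, P. and Foias, C. (1985), 'Global Lyapunov exponents, Kaplan–Yorke formulas and the dimension of the attractors for 2D Navier–Stokes equations', *Communications on Pure and Applied Mathematics* 38, 1–27.

Dhaene, G. and Weidner, M. (2023), 'Approximate functional differencing', arXiv:2301.13736.

Doraszelski, U. and Li, L. (2025a), 'Production function estimation without invertibility: Imperfectly competitive environments and demand shocks', arXiv:2506.13520.

Doraszelski, U. and Li, L. (2025b), 'A generalized control function approach to production function estimation', arXiv:2511.21578.

Hu, Y., Huang, G. and Sasaki, Y. (2020), 'Estimating production functions with robustness against errors in the proxy variables', *Journal of Econometrics* 215, 375–398.

Klartag, B. and Ordentlich, O. (2024), 'The strong data processing inequality under the heat flow', arXiv:2406.03427.

Levinsohn, J. and Petrin, A. (2003), 'Estimating production functions using inputs to control for unobservables', *Review of Economic Studies* 70, 317–341.

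Marshall, A., Olkin, I. and Arnold, B. (2011), *Inequalities: Theory of Majorization and Its Applications*, 2nd edn, Springer.

Milman, E. (2018), 'Spectral estimates, contractions and hypercontractivity', *Journal of Spectral Theory* 8, 669–714.

Moret, I. (1997), 'A note on the superlinear convergence of GMRES', *SIAM Journal on Numerical Analysis* 34, 513–516.

Nevanlinna, O. (1993), *Convergence of Iterations for Linear Equations*, Birkhäuser.

Olley, G. S. and Pakes, A. (1996), 'The dynamics of productivity in the telecommunications equipment industry', *Econometrica* 64, 1263–1297.

Simon, B. (2005), *Trace Ideals and Their Applications*, 2nd edn, American Mathematical Society.

Utamaru, R. (2026), 'Nonparametric identification and estimation of production functions invariant to productivity dynamics', arXiv:2604.04458.

Wang, F.-Y. (1997), 'Logarithmic Sobolev inequalities on noncompact Riemannian manifolds', *Probability Theory and Related Fields* 109, 417–424.
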